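# Iterative Programming of Noisy Multilevel Cells with a Write Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memory cells with $m$ levels that are programmed over a finite memoryless channel, with noiseless verification and at most $T$ attempts per cell. Horovitz, Yaakobi, En Gad, and Bruck analyzed schemes that finish each cell before starting the next. We ask how much any scheme can gain when $w$ cells may be kept open for reprogramming. Let $p\in(0,1)$ be the failure probability of the hardest level, and assume that the permitted average delay is fixed above that of programming uniform data until success. For all large $T$ and every $w$, we determine the gap between the capacity and $\ln m$ up to factors independent of $T$ and $w$. The gap has order $Tp^T$ for $w=1$, and it keeps this order for $w\le p^{-(1-\epsilon)T}$ with $\epsilon>0$ fixed. With an unlimited buffer its order is $p^T(\ln T)^\gamma$, where $\gamma\in[0,1]$ is an explicit parameter of the channel. Every value of $\gamma$ occurs, and fractional values already arise for eight-level cells with errors to adjacent levels.

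## I. Introduction

Writing to a memory cell is a noisy operation. The writer can read the result and try again, but time and wear limit the number of attempts. Some cells are therefore left at a wrong level, and the memory pays for them in redundancy.

Horovitz, Yaakobi, En Gad, and Bruck [1] studied this tradeoff for binary cells under constraints on the average delay and on the maximum delay $T$. Their schemes repeat a write until it succeeds or its attempts run out. For the binary symmetric channel (BSC) with crossover probability $p$ and enough average delay, the best such scheme has redundancy $h(p^T)=\Theta(Tp^T)$ per cell. The factor $p^T$ is the fraction of failed cells, and the factor $T$ is the price of locating one of them. A writer that can return to earlier cells may hope to avoid this price by moving to a codeword that agrees with the failed cells. However, the move needs further writes, on cells that have already spent some of their attempts, and these writes can fail too.

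Previous works treated cell-by-cell rewriting for discrete channels [2], [3] and for continuous channels [4], [5]. Weissman [6] considered a single rewrite that may depend on the first outcomes of all the cells; see also [7]. Masking defects that are known to the writer goes back to Kuznetsov and Tsybakov [8] and to Gel'fand and Pinsker [9], and it was applied to rewritable cells with a hidden state in [10]. We know of no published work that improves the order $Tp^T$ for the BSC, or that bounds the effect of a finite buffer.

Our starting point is the model of [1], extended to multilevel cells, a case left open there. We allow any adaptive scheme that keeps at most $w$ cells open. Fix a finite channel with $0<p<1$, where $p$ is the failure probability of its hardest level, and fix an average delay above the threshold $D_\infty$ of Section II. We prove that for large $T$, uniformly in $w$, the optimal redundancy is
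$$
\Theta\big(p^T\Lambda^{1-\gamma}(\Lambda+\ln T)^{\gamma}\big),\qquad
\Lambda=\ln\Big(e+\frac{1}{w\,p^T(\ln T)^\gamma}\Big).
$$
The lower bound holds for every average delay. Thus the redundancy in [1] can be reduced by a factor of order $T/\ln T$ for the BSC and of order $T$ for the $Z$ channel, and by no more. A gain beyond a constant factor requires $p^{-(1-o(1))T}$ open cells. The exponent $\gamma$ measures how reliably a failing cell can be steered to a harmless level, which plays the role of the question mark of [1, Sec. VI].

Section II defines the problem. Section III constructs a scheme, and Section IV proves the matching lower bound. Section V applies the result to specific channels, and Section VI concludes.

## II. Definitions and Basic Properties

Logarithms are natural, $h$ is the binary entropy function, and $\mathrm{KL}$ denotes relative entropy.

Let $W$ be a channel from a finite input set to a set of $m\ge2$ *levels*. An *attempt* with input $x$ replaces the level of a cell by a fresh sample from $W(\cdot|x)$, which the writer sees. A *programming scheme* for $n$ cells chooses each cell and input from the uniform message $M$ and all earlier outcomes. The reader sees only the final levels $Y^n$. There are three constraints.

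- **Maximum delay $T$.** Every cell receives between $1$ and $T$ attempts.
- **Average delay $D$.** The expected number of attempts is at most $Dn$.
- **Buffer size $w\in\{1,2,\dots,\infty\}$.** A cell is opened by its first attempt and stays open until the writer declares it closed. Closed cells receive no attempts, and at most $w$ cells are open at any time.

The schemes of [1] have $w=1$. They may also leave a fixed set of cells blank. This only multiplies the rate by the fraction of used cells, so our lower bound covers it as well.

**Problem 1.** Let $F(W,D,T,w)$ be the supremum of the rates achievable under these constraints with vanishing error probability as $n\to\infty$. Find the *redundancy* $\rho=\ln m-F(W,D,T,w)$.

For a level $y$, let $p_y=1-\max_xW(y|x)$, and let $x_y$ be a maximizing input. Put $p=\max_yp_y$ and $\bar p=1-p$. **We assume throughout that $0<p<1$.** Programming uniform data until success has average delay
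$$D_\infty=\frac1m\sum_y\frac1{1-p_y}.$$

A level is *hard* if $p_y=p$, and *easy* otherwise. Let $\mathcal H$ be the set of hard levels. The *safe set* $S_a$ of a level $a$ consists of $a$ and all easy levels. Define
$$
r=\max_{a\in\mathcal H}\ \min_x W(\mathcal H\setminus\{a\}\,|\,x),\qquad \gamma=\frac{\ln p}{\ln r},
$$
with $\gamma=0$ if $r=0$. For hard $a$, let $x'_a$ attain the minimum. This input reaches $S_a$ with probability at least $1-r$. The choice $x=x_a$ shows that $r\le p$, so $0\le\gamma\le1$. Finally, for $T\ge3$ let
$$
\Lambda=\ln\Big(e+\frac{1}{wp^T(\ln T)^\gamma}\Big),\qquad
\Phi=p^T\Lambda^{1-\gamma}(\Lambda+\ln T)^\gamma ,
$$
where $\Lambda=1$ for $w=\infty$. All implied constants, and the meaning of "large $T$", depend only on $W$ and $D$.

**Lemma 1.** *Let $k$ be the least nonnegative integer with $r^k\ln T\le\Lambda$, where $r^0=1$. Then:*

1. *$k=O(\ln\ln T)$ and $p^{-k}\le(\ln T)^\gamma/p$.*
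2. *$\Phi=\Theta(p^{T-k}\Lambda)$ and $\Phi=O(Tp^T)$.*
3. *$p(e^\Lambda-e)\le 1/(wp^{T-k})\le\Lambda e^\Lambda$.*

*Proof.* Let $G=\max\{1,(\ln T)/\Lambda\}$. If $r>0$ then $k=\lceil\ln G/\ln(1/r)\rceil$, and if $r=0$ then $k\le1$. In both cases $G^\gamma\le p^{-k}\le G^\gamma/p$. Since $1\le\Lambda=O(T)$ and $\Phi=p^T\Lambda(1+(\ln T)/\Lambda)^\gamma$, claims 1 and 2 follow. We also have $(\ln T)^\gamma/\Lambda\le p^{-k}$. Together with claim 1 and the definition of $\Lambda$, this gives claim 3. ∎

## III. A Programming Scheme

In this section we program blocks of $w<\infty$ cells, one block after another. Each cell carries a *label*, its intended level, which may change over several stages. A cell that failed is masked by choosing new labels that agree with it. Cells with many attempts left wait for the labels to settle before they move.

The search for consistent labels is defect masking as in [8]. We bound its cost by the entropy of a rejection-sampling index, as in [11].

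### A. The labels

Let $D>D_\infty$ and let $T$ be large. Put $t=T-k\ge T/2$ and $\eta=T^{-2}$. Fix $0<\delta\le1/(4m)$ with $D_\infty+5\delta/\bar p<D$, and let
$$\varepsilon_j=\frac{\delta(1-p^2)p^{2(j-1)}}{m},\qquad\text{so that}\quad\sum_{j\ge1}m\varepsilon_j=\delta.$$

Define a *reference process* $U_0,\dots,U_t$ as follows. Given $U_0=a$ and $U_{j-1}=u$, the label $U_j$ equals $b\ne u$ with probability
$$
Q_j(b|a,u)=\begin{cases}\varepsilon_j,&b\in S_a,\\ \eta\,\varepsilon_j,&b\notin S_a,\end{cases}
$$
and it equals $u$ otherwise.

We choose the law $\pi$ of $U_0$ so that $U_t$ is uniform. To see that this is possible, write the transition matrix from $U_0$ to $U_t$ as $I-\Delta$. Each row of $\Delta$ has sum zero and $\ell_1$ norm at most $2\delta$. If $\mathbf u$ is the uniform row vector, then $\pi=\mathbf u\sum_{i\ge0}\Delta^i$ has sum one and satisfies $\|\pi-\mathbf u\|_1\le4\delta\le1/m$. Hence $\pi$ is a probability vector.

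### B. The scheme for one block

To *aim* a cell at $b$ with budget $j$ means to apply $x_b$ until the cell holds $b$ or $j$ attempts have been used. The aim *fails* if $b$ is not reached. If an aim fails and the cell's initial label $a$ is hard, the cell is *rescued*: while its level is outside $S_a$, we apply $x'_a$, for at most $k$ further attempts.

The scheme uses a random seed $\Xi$. It consists of independent initial labels $U_0\sim\pi$ for the $w$ cells, and independent uniform variables $\xi_{j,\ell,i}$ for $1\le j\le t$, $\ell\ge1$, and $1\le i\le w$.

**Stage 0.** Aim every cell at its label $U_0$ with budget $t$. The *slack* $\sigma\in\{0,\dots,t-1\}$ of a cell is the unused part of this budget.

**Stage $j=1,\dots,t$.** Call a cell *frozen* if $\sigma<j$.

1. For each $\ell\ge1$, form a candidate vector of labels. Its $i$-th entry is sampled from $Q_j(\cdot|U_0,U_{j-1})$, using the labels of cell $i$ and the variable $\xi_{j,\ell,i}$.
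2. Let $L_j$ be the index of the first candidate that agrees with the current levels of all frozen cells. This candidate gives the labels $U_j$.
3. Aim each cell with $\sigma=j$ and $U_j\ne U_0$ at $U_j$, with budget $j$.

The search ends almost surely, since every $Q_j$ is positive. A cell is rescued at most once, so it receives at most $(t-\sigma)+\sigma+k=T$ attempts. Its level $Y$ is final after stage $\sigma$, and $U_j=Y$ for $j>\sigma$. In particular, $U_t=Y$.

Given the past, the accepted candidate is fixed on the frozen cells and has independent entries with laws $Q_j$ on the others. The cells therefore evolve independently and identically, and the labels of each cell follow the reference process through stage $\sigma$. For one cell, define
$$
c_j=\mathbb E\big[\mathbf 1_{\sigma<j}\,(1-Q_j(U_j|U_0,U_{j-1}))\big],\qquad
d_j=\mathbb E\Big[\mathbf 1_{\sigma<j}\ln\frac1{Q_j(U_j|U_0,U_{j-1})}\Big].
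$$
Fix $\theta\in[p,1)$ such that $p_z\le\theta p$ for every easy level $z$.

**Lemma 2.** *For large $T$ the following properties hold:*

1. *$c_j=O(p^t(\theta^j+\eta))$ for $1\le j\le t$.*
2. *$\sum_{j=1}^td_j=O(p^t\Lambda)$.*
3. *The expected number of attempts per cell is less than $D$.*

*Proof.* Let $f_j$ be the probability that $\sigma=j$ and the cell's last aim fails. Let $g_j$ be the probability that, in addition, $Y\notin S_{U_0}$. We first show that
$$
f_j\le2p^{t-1}(\theta^j+\eta),\qquad g_j\le2p^{t-1}(r^k\theta^j+\eta).\tag{1}
$$

Condition on $U_0=a$. Then $\Pr(\sigma=j)\le p_a^{t-j-1}$. Given $\sigma=j\ge1$, the label $U_j$ lies outside $S_a$ with probability at most $\eta$. So a second aim is made and fails with probability at most $(\theta p)^j+\eta p^j$. For $j=0$, the failure probability is $p_a^t$.

If $a$ is hard, these estimates bound the failure probability by $p^{t-1}(\theta^j+\eta)$, and the rescue ends outside $S_a$ with probability at most $r^k$. If $a$ is easy, they bound the failure probability by $p^{t-1}(\theta^{t-1}+\eta)\le2\eta p^{t-1}$. This proves (1).

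A frozen cell has $U_j=U_{j-1}$, unless $\sigma=j-1$ and its last aim failed. When $U_j=U_{j-1}$ we have $Q_j\ge1-m\varepsilon_j\ge1/2$. Therefore
$$
\begin{aligned}
c_j&\le m\varepsilon_j\Pr(\sigma<j)+f_{j-1},\\
d_j&\le2m\varepsilon_j\Pr(\sigma<j)+f_{j-1}\ln(1/\varepsilon_j)+2g_{j-1}\ln T.
\end{aligned}
$$
Since $\Pr(\sigma<j)\le p^{t-j}/\bar p$, we have $\varepsilon_j\Pr(\sigma<j)=O(p^t\theta^j)$, and claim 1 follows. Since $\ln(1/\varepsilon_j)=O(j)$,
$$
\sum_jd_j=O\big(p^t(1+t^2\eta+r^k\ln T+t\eta\ln T)\big)=O(p^t\Lambda).
$$

Finally, the first aim takes at most $D_\infty+4\delta/\bar p$ attempts on average. A second aim is made with probability at most $\delta$, and so adds at most $\delta/\bar p$. Rescues add at most $k\sum_jf_j=o(1)$. ∎

**Theorem 3.** *If $D>D_\infty$, then $\rho=O(\Phi)$ for all large $T$ and all $w$.*

*Proof.* Let $w<\infty$. Almost every value of $\Xi$ defines a deterministic strategy for a block, and there are finitely many such strategies. Regard them as the inputs of a memoryless channel with output $Y^w$, where the cost of an input is its expected number of attempts.

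By Shannon's theorem with input costs [12, Ch. 3], every rate below the mutual information of an input law that meets the cost constraint is achievable. With Lemma 2(3), this gives
$$
F\ge\frac1wI(\Xi;Y^w)=H(Y)-\frac1wH(Y^w|\Xi).
$$

Compare the law of one cell's labels with the reference process. By the chain rule and convexity, their relative entropy is at most $\sum_jd_j$. Since $U_t$ is uniform in the reference process, $H(Y)\ge\ln m-\sum_jd_j$.

The vector $Y^w$ equals the vector of final labels, which is a function of $\Xi$ and $L_1,\dots,L_t$. Hence $H(Y^w|\Xi)\le\sum_jH(L_j)$. Given the past, $L_j$ is geometric, and its success probability is the product of the probabilities $Q_j$ over the frozen cells. Jensen's inequality and the union bound give
$$\mathbb E\ln L_j\le wd_j,\qquad \alpha_j:=\Pr(L_j>1)\le wc_j.$$
Comparing the law of $L_j$ given $L_j>1$ with the distribution $1/(\ell(\ell-1))$ on $\ell\ge2$ yields $H(L_j)\le h(\alpha_j)+2wd_j$.

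By Lemma 2(1), $c_j\le\beta_j:=Cp^t(\theta^j+\eta)$ for a constant $C\ge1$. The function $\alpha\ln(e+e/\alpha)$ is increasing on $(0,\infty)$ and bounds $h(\alpha)$ on $(0,1]$. Using Lemma 1(3), we get
$$
\frac{h(\alpha_j)}w\le\beta_j\Big(\ln\Big(e+\frac e{wp^t}\Big)+j\ln\frac1\theta\Big)=O\big(\beta_j(\Lambda+j)\big).
$$
These terms sum to $O(p^t\Lambda)$. Altogether,
$$\rho\le3\sum_jd_j+\frac1w\sum_jh(\alpha_j)=O(p^t\Lambda)=O(\Phi).$$

For $w=\infty$, use blocks of $\lceil p^{-T}\rceil$ cells, for which $\Lambda<2$. ∎

## IV. A Lower Bound for All Schemes

In this section the average delay is unrestricted. We follow a cell that keeps missing a hard level $y$. If the writer gives up on $y$ early, it pays an amount that the buffer size controls. If it persists, the cell may end at another hard level, and preparing for that outcome is expensive.

We quantify both cases by comparison with an auxiliary experiment. Such changes of measure are standard in converses with feedback; see [13].

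### A. Reduction to one cell

Consider a code of length $n$, rate $R$, and error probability $P_e$. We may fix the writer's private randomness without increasing $P_e$. Let
$$\kappa=H(Y^n|M)/n.$$

Choose a cell uniformly at random. Let $\hat Y$ be its most likely final level, given its index, the message, and all outcomes before its first attempt. The *record* of the cell is
$$(\hat Y,X_1,O_1,\dots,X_N,O_N),$$
where $X_j$ and $O_j$ are the input and outcome of its $j$-th attempt. Its final level is $Y=O_N$. Let $P$ be the joint law of $Y$ and the record. Given the record up to $X_j$, the outcome $O_j$ has law $W(\cdot|X_j)$.

We define a second law $\tilde P$, in which $Y$ is a target chosen in advance:

- Draw $(\hat Y,Y)$ according to $P$.
- Draw each decision, either to stop or to apply an input, from its conditional law under $P$ given $Y$ and the record so far.
- Draw each outcome from $W(\cdot|X_j)$, regardless of $Y$.

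On histories of $P$-probability zero, stop if the last outcome is $Y$, and apply $x_Y$ otherwise. Always stop after $T$ attempts. Under $\tilde P$ it is possible that $O_N\ne Y$, but only when $N=T$.

**Lemma 4.** *The following properties hold:*

1. *$\kappa+\ln m-H(Y)\le\ln m-(1-P_e)R+(\ln2)/n$.*
2. *$\mathrm{KL}(P\|\tilde P)\le\kappa$.*
3. *If $w<\infty$, then $P(\hat Y\ne Y)\le w\kappa$.*

*Proof.* Claim 1 follows from Fano's inequality and $I(M;Y^n)\le nH(Y)-n\kappa$.

Number all attempts on the array by $s=1,\dots,nT$, adding idle steps at the end. Let $\mathcal F_s$ consist of the message and the outcomes before step $s$. For a random variable $A$, let $\iota_s(A)$ be the mutual information between $A$ and the outcome of step $s$, conditioned on the realized value of $\mathcal F_s$. The chain rule gives
$$\sum_s\mathbb E\,\iota_s(Y^n)=n\kappa.\tag{2}$$

The laws $P$ and $\tilde P$ differ only in how outcomes are drawn. Writing $\mathcal R_j$ for the record up to $X_j$, we have
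$$
\mathrm{KL}(P\|\tilde P)=\sum_{j=1}^T\mathbb E\Big[\mathbf 1_{N\ge j}\,\mathrm{KL}\big(P_{O_j|Y,\mathcal R_j}\,\|\,W(\cdot|X_j)\big)\Big].
$$
By convexity, the terms can only increase if we condition instead on the cell index, on $Y^n$, and on the whole history before this attempt. Every non-idle step is the $j$-th attempt on cell $i$ for exactly one pair $(i,j)$. The enlarged sum is therefore $1/n$ times the left side of (2), which proves claim 2.

For claim 3, note that step $s$ lowers the conditional entropy of $Y_i$ by $\iota_s(Y_i)$ on average, and that this entropy is zero once cell $i$ is closed. So its expected value just before the first attempt on cell $i$ equals
$$\sum_s\mathbb E\big[\mathbf 1\{i\text{ is open at step }s\}\,\iota_s(Y_i)\big].$$
Since $\iota_s(Y_i)\le\iota_s(Y^n)$, equation (2) shows that these quantities sum over $i$ to at most $wn\kappa$. A distribution whose largest probability is $q$ has entropy at least $\ln(1/q)\ge1-q$, and claim 3 follows. ∎

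Let $\psi(u,v)=u\ln(u/v)-u+v$. This function is a lower bound on the relative entropy between Bernoulli laws with means $u$ and $v$. It satisfies
$$\psi(u,v)\ge(\sqrt u-\sqrt v)^2,\qquad\psi(u,v)\ge u\big(\ln(u/v)-1\big).$$
By Lemma 4(2) and data processing, every function $\varphi$ of $Y$ and the record with values in $[0,1]$ satisfies
$$\kappa\ge\psi(\mathbb E\varphi,\tilde{\mathbb E}\varphi).\tag{3}$$
Taking the indicator of $O_N\ne Y$, which has mean zero under $P$, gives
$$\tilde P(O_N\ne Y)\le\kappa.\tag{4}$$

### B. A run of failures

Fix a hard level $y$ that attains the maximum in the definition of $r$. Let $B=\mathcal H\setminus\{y\}$, so that $W(B|x)\ge r$ for every $x$. Put $\tau=T-\max\{k-1,0\}$ and
$$
V_j=\prod_{i=1}^{\min\{j,N\}}\frac{\mathbf 1\{O_i\ne y\}}{1-W(y|X_i)},\qquad 0\le V_j\le p^{-j}.
$$
Under $P$, this is a martingale of mean one with respect to the record. Under $\tilde P$, it is one even when $Y$ is revealed at the start. Hence
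$$\mu(A)=\mathbb E[V_\tau\mathbf 1_A],\qquad\tilde\mu(A)=\tilde{\mathbb E}[V_\tau\mathbf 1_A]$$
are probability measures. The law of $\hat Y$ under $\mu$, and the law of $(\hat Y,Y)$ under $\tilde\mu$, are the same as under $P$. Applying (3) to $\varphi=p^\tau V_\tau\mathbf 1_A$ gives, for every event $A$,
$$\kappa\ge p^\tau\,\psi\big(\mu(A),\tilde\mu(A)\big).\tag{5}$$

The next lemma is the source of the factor $\ln T$. A cell whose target is another hard level has had about $T$ chances to stop during the run, and passing up each one adds to its probability of failure.

**Lemma 5.** *If $\tau<T$, then*
$$\tilde\mu(N>\tau,\ Y\in B)\le\frac{16\,\kappa}{\bar p^{\,2}\,\tau\,p^T}+e^{-\bar p\tau/8}.$$

*Proof.* Fix $b\in B$ with $P(Y=b)>0$, and condition $\tilde P$ and $\tilde\mu$ on $Y=b$. Let $\phi_b=\tilde P(O_N\ne b)$. Let $J_j$ be the indicator of the event
$$\{N\ge j,\ W(b|X_j)\le\bar p/2\}\ \cup\ \{N>j,\ O_j=b\}.$$
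In words, attempt $j$ either uses a poor input for $b$, or reaches $b$ and is overwritten.

Put $n_j=\tilde P(N\ge j)$ for $j\le T$, and $n_{T+1}=\phi_b$. The cell stops early only at $b$, and $W(b|x)\le\bar p$ for every $x$. Thus, for $1\le j\le T$,
$$
\begin{aligned}
n_{j+1}&=p\,n_j+\tilde{\mathbb E}\big[\mathbf 1_{N\ge j}(\bar p-W(b|X_j))\big]+\tilde P(N>j,\,O_j=b)\\
&\ge p\,n_j+\tfrac{\bar p}2\,\tilde P(J_j=1).
\end{aligned}
$$
Iterating gives $\phi_b\ge\frac{\bar p}2\sum_{j\le\tau}p^{T-j}\tilde P(J_j=1)$.

The variable $J_j$ is known before the outcome of attempt $j+1$. So the martingale property gives
$$\tilde\mu(J_j=1)=\tilde{\mathbb E}[V_jJ_j]\le p^{-j}\tilde P(J_j=1).$$
Consequently, $J=\sum_{j\le\tau}J_j$ has $\tilde\mu$-mean at most $2\phi_b/(\bar pp^T)$. By Markov's inequality,
$$\tilde\mu(J>\bar p\tau/8)\le\frac{16\,\phi_b}{\bar p^{\,2}\tau p^T}.\tag{6}$$

On the event $N>\tau$, we have $J_j=J'_j:=\mathbf 1\{W(b|X_j)\le\bar p/2\text{ or }O_j=b\}$ for every $j\le\tau$. Since $b\ne y$, every past and every input $X_j$ satisfy
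$$
\tilde{\mathbb E}\Big[\frac{\mathbf 1\{O_j\ne y\}}{1-W(y|X_j)}\,2^{-J'_j}\ \Big|\ \mathcal R_j\Big]\le1-\frac{\bar p}4.
$$
Indeed, the left side is $1/2$ when $W(b|X_j)\le\bar p/2$, and it is at most $1-W(b|X_j)/2$ otherwise. Multiplying these bounds gives $\tilde{\mathbb E}[V_\tau\mathbf 1_{N>\tau}2^{-J}]\le(1-\bar p/4)^\tau$, and therefore
$$\tilde\mu(N>\tau,\ J\le\bar p\tau/8)\le2^{\bar p\tau/8}e^{-\bar p\tau/4}\le e^{-\bar p\tau/8}.\tag{7}$$

Add (6) and (7), and sum over $b\in B$ with weights $P(Y=b)$. The lemma follows because $\sum_bP(Y=b)\phi_b\le\kappa$ by (4). ∎

**Theorem 6.** *For all large $T$, all $w$, and every average delay, $\rho=\Omega(\Phi)$. The constant depends only on $W$.*

*Proof.* By Lemma 1, $p^\tau\Lambda=\Theta(\Phi)$, so we may assume that $\rho<p^\tau\Lambda$. By Lemma 4(1), for every $\epsilon>0$ there is a code with
$$\kappa+\ln m-H(Y)\le\min\{\rho+\epsilon,\ p^\tau\Lambda\}.$$
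It suffices to show that such a code has $\kappa=\Omega(p^\tau\Lambda)$. Since $p^\tau\Lambda\to0$ uniformly in $w$, Pinsker's inequality gives $P(Y=y)\ge1/(2m)$ for large $T$.

*Case 1: $\mu(Y=y)\le1/(16m)$.* Since $\tilde\mu(Y=y)\ge1/(2m)$, inequality (5) gives
$$\kappa\ge\frac{p^\tau}{m}\Big(\frac1{\sqrt2}-\frac14\Big)^2\ge\frac{p^\tau}{5m}.\tag{8}$$
Let $z=1/(w\kappa)$, with $z=0$ for $w=\infty$. Suppose that $z\ge64m^2$. Then Lemma 4(3) gives $\mu(\hat Y=y)=P(\hat Y=y)\ge3/(8m)$. So the event $A=\{\hat Y=y,\ Y\ne y\}$ has $\mu(A)\ge1/(4m)$, while $\tilde\mu(A)=P(A)\le1/z$. By (5),
$$\kappa\ge\frac{p^\tau}{4m}\Big(\ln\frac z{4m}-1\Big).$$
Combining this with (8), we get $\kappa=\Omega(p^\tau\ln(e+z))$ for every value of $z$. Finally, $\kappa\le p^\tau\Lambda\le p^{T-k}\Lambda$ and Lemma 1(3) give $z\ge p(e^\Lambda-e)/\Lambda$. Hence $\ln(e+z)=\Omega(\Lambda)$, as required.

*Case 2: $\mu(Y=y)>1/(16m)$.* If $V_\tau>0$ and $Y=y$, then $N>\tau$. Thus $\mu(N>\tau)>1/(16m)$, and in particular $\tau<T$. It follows that $T-\tau=k-1\ge1$. The minimality of $k$ then gives $r^{T-\tau}>\Lambda/\ln T$, and so $\Lambda<\ln T$.

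Under $P$, condition on the record up to $X_{\tau+1}$. At most $T-\tau$ outcomes remain, and each lies in $B$ with conditional probability at least $r$. So $Y\in B$ with conditional probability at least $r^{T-\tau}$. Since $V_\tau\mathbf 1_{N>\tau}$ is determined by this record, the event $A=\{N>\tau,\ Y\in B\}$ satisfies
$$\mu(A)\ge\frac{\Lambda}{16m\ln T}.$$

On the other hand, $\kappa\le p^\tau\Lambda=O(p^T\ln^2T)$ by Lemma 1(1). Lemma 5 now gives $\tilde\mu(A)=O((\ln^2T)/T)$. For large $T$ we therefore have $\ln(\mu(A)/\tilde\mu(A))-1\ge\frac12\ln T$, and (5) yields $\kappa\ge p^\tau\Lambda/(32m)$. ∎

## V. The BSC, the $Z$ Channel, and Multilevel Cells

Theorems 3 and 6 solve Problem 1 up to constant factors for large $T$ and $D>D_\infty$.

**Corollary 7.** *Fix a finite channel with $0<p<1$, and fix $D>D_\infty$. For large $T$, uniformly in $w$,*
$$\rho=\Theta\big(p^T\Lambda^{1-\gamma}(\Lambda+\ln T)^\gamma\big).$$
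*In particular:*

1. *If $w\le p^{-(1-\epsilon)T}$ for a fixed $\epsilon\in(0,1]$, then $\rho=\Theta(Tp^T)$, with constants that also depend on $\epsilon$.*
2. *If $w=\infty$, then $\rho=\Theta(p^T(\ln T)^\gamma)$.*
3. *For $\gamma<1$, the order in claim 2 is attained exactly when $w=\Omega(p^{-T}(\ln T)^{-\gamma})$. For $\gamma=1$, it is attained exactly when $w\ge p^{-T}/T^{O(1)}$.*

*Proof.* In claims 1 and 2 we have $\Lambda=\Theta(T)$ and $\Lambda=1$, respectively. For claim 3, the ratio of $\Phi$ to $p^T(\ln T)^\gamma$ is $\Lambda^{1-\gamma}(1+\Lambda/\ln T)^\gamma$. When $\gamma<1$ this is bounded exactly if $\Lambda=O(1)$, and when $\gamma=1$ exactly if $\Lambda=O(\ln T)$. ∎

Table I evaluates $\gamma$ for four families with $0<p\le1/2$. In every row, the optimal cell-by-cell redundancy is $\Theta(Tp^T)$.

**Table I.** Redundancy with an unlimited buffer, for $D>D_\infty$.

| Channel | $r$ | Order of $\rho$ |
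|---|---|---|
| BSC | $p$ | $p^T\ln T$ |
| $Z$ channel | $0$ | $p^T$ |
| BSC with a noisy question mark, $0<\zeta<p$ | $\zeta$ | $p^T(\ln T)^{\ln p/\ln\zeta}$ |
| $m\ge5$ levels with adjacent errors | $p/2$ | $p^T(\ln T)^{\ln p/\ln(p/2)}$ |

For the BSC both levels are hard, and every input reaches each of them with probability at least $p$. The $Z$ channel has only one hard level, so $r=0$.

In the third row, the BSC has an extra input that produces a third level "?" with probability $1-\zeta$, and level $1$ otherwise. The hard levels are $0$ and $1$. Level $1$ cannot be avoided with probability above $1-\zeta$, while level $0$ can be avoided entirely, so $r=\zeta$. Together with the first two rows, this realizes every $\gamma\in[0,1]$.

In the last row, the inputs and levels are $0,\dots,m-1$. Input $x$ produces each adjacent level with probability $p/2$, and level $x$ otherwise. The interior levels are hard. Input $0$ shows that $r\le p/2$. Conversely, every input reaches $\mathcal H\setminus\{2\}$ with probability at least $p/2$, so $r=p/2$. For example, eight-level cells with $p=1/4$ have optimal redundancy $\Theta(4^{-T}(\ln T)^{2/3})$.

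**Remark 8.** Our benchmark $\ln m$ counts every channel output as a level that may carry data. In the erasure and question-mark models of [1], the third symbol only signals a failure and the benchmark is one bit. Those results are therefore not directly comparable with ours.

## VI. Conclusion

We determined the order of the optimal redundancy of noisy multilevel cells as a function of the maximum delay and the buffer size, for large $T$ and average delay above $D_\infty$. In this regime, cell-by-cell programming is optimal up to a constant factor unless the buffer is almost as large as the typical distance $p^{-T}$ between failed cells. A large enough buffer replaces the factor $T$ by $(\ln T)^\gamma$, and no scheme does better by more than a constant factor.

We have not determined the leading constants or treated $D\le D_\infty$ beyond the lower bound, and our codes are not explicit. It would also be interesting to know how the tradeoff changes when verification is noisy.
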